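\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ah}{\hat{\mathbf{A}}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Error Bounds for Subspace-Orbit Randomized
Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized methods for low-rank approximation take a few lines to state,
but their guarantees often take pages to prove. This paper gives a short
proof of the main error bound of Kaloorazi and de Lamare for the
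subspace-orbit randomized singular value decomposition (SOR-SVD), in the
spectral and Frobenius norms and for any number of power iterations. The
output is compared with a single rank-$k$ projection of the input, whose
error is estimated by $k$ distances from a point to a line. The only
result quoted in the proof is the Eckart--Young theorem, and the bound
obtained is stronger than the original one. The average-case error bound
then follows from a moment of a chi-square variable. We also correct a
misprinted constant, show that the companion bounds on singular values
are false as stated, and prove them with the optimal exponent.
\end{abstract}

\begin{IEEEkeywords}
Low-rank approximation, randomized algorithms, subspace iteration, error
analysis.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{eplacing} a large matrix by one of small rank saves
storage and work throughout signal processing and scientific computing.
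The truncated singular value decomposition (SVD) is the most accurate
replacement, but it is costly. Randomized algorithms work instead with
the product of the matrix and a thin random matrix
\cite{HMT,Gu,EKN}, and an error bound says how much accuracy is lost.

The subspace-orbit randomized SVD (SOR-SVD) of Kaloorazi and de Lamare
\cite{KdL} is an algorithm of this kind that compresses its input from
both sides. Its main guarantee, \cite[Theorem~5]{KdL}, bounds the error
by the optimal error plus one term for each side. Each term is derived
through a change of basis, a block QR decomposition, an explicit formula
for a projector and a trace inequality.

\begin{itemize}
\item [] \textit{Our Contributions}
\end{itemize}

We prove this theorem without any of those constructions. One short
argument (Lemma~\ref{lem} and Theorem~\ref{thm:main}) covers the basic
algorithm and the power method, and shows that one of the two terms can
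be deleted. The average-case error bound \cite[Theorem~7]{KdL} follows
with no concentration inequality and no estimate for the extreme singular
values of a random matrix.

Two statements in \cite{KdL} need correction. First, one constant in the
power-method case of the main theorem is misprinted. We prove the theorem
with the value that the derivation in \cite{KdL} produces, and show that
it fails with the printed value. Second, the singular value bounds
\cite[Theorems~4 and~6]{KdL} are false with their exponent $4q+4$. We
prove them with the exponent $4q+2$, which cannot be improved.

\begin{itemize}
\item [] \textit{Notation}
\end{itemize}

Matrices and vectors are real and set in bold. We write $\|\cdot\|_2$ and
$\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|$ for
the length of a vector. The column space, pseudo-inverse and $j$-th
largest singular value of $\mathbf B$ are $\ran(\mathbf B)$,
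$\mathbf B^\dagger$ and $\sigma_j(\mathbf B)$. Any rank-$k$ truncated SVD
of $\mathbf B$ is written $[\mathbf B]_k$. The coordinate vectors are
$\mathbf e_j$, and $\Ex$ is expectation.

Section~\ref{sec:model} fixes the setting and reviews earlier arguments.
Section~\ref{sec:alg} recalls the algorithm and the bounds to be proved,
and Section~\ref{sec:analysis} proves them. Section~\ref{sec:examples}
justifies the corrections by examples, and Section~\ref{sec:conclusion}
concludes.

\section{Mathematical Model and Prior Works}
\label{sec:model}

Let $\A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values
$\sigma_1\ge\dots\ge\sigma_n$. Fix integers $k\ge1$ and $p,q\ge0$ and a
sample size $\ell$ with $k+p\le\ell<n$, and put $r=\ell-p\ge k$. We split
an SVD of $\A$ after its first $r$ terms:
\begin{equation}
\A=\sum_{j=1}^n\sigma_j\mathbf u_j\mathbf v_j^T
=\mathbf U_1\Sg_1\mathbf V_1^T+\mathbf U_2\Sg_2\mathbf V_2^T,
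\end{equation}
where $\Sg_1=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$. The optimal
rank-$k$ residual is $\A_0=\sum_{j>k}\sigma_j\mathbf u_j\mathbf v_j^T$.
The bounds involve the ratios $\gamma_j=\sigma_{r+1}/\sigma_j$ for
$j\le k$, so we assume $\sigma_k>0$. No gap in the spectrum is required.

\begin{theorem}[Eckart and Young \cite{EY}]
\label{thm:EY}
For every matrix $\mathbf B$ and every $\mathbf X$ of the same size and of
rank at most $s$,
\begin{equation}
\|\mathbf B-\mathbf X\|_F^2\ge\|\mathbf B-[\mathbf B]_s\|_F^2
=\sum_{j>s}\sigma_j(\mathbf B)^2.
\end{equation}
\end{theorem}

The classical analysis of subspace iteration \cite{Rut},
\cite[Chapter~5]{Saad} treats one eigenvector at a time. It selects a
vector of the starting subspace whose component in the dominant
eigenspace is exactly that eigenvector. Our vectors \eqref{eq:vectors} are
chosen in this way.

Halko et al.\ \cite[Theorem~9.1]{HMT} analyze the one-sided randomized
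SVD by passing to the span of such vectors and estimating its projector
block by block. Boutsidis et al.\ \cite{BDM} compare the best rank-$k$
approximation within a subspace with an explicit competitor; the survey
\cite{EKN} gives a short proof of this type for the untruncated
approximation. The resulting deterministic estimates lack the
denominators in \eqref{eq:target} below, which keep that bound finite as
the starting matrix degenerates. Tropp and Webber \cite{TW} analyze the
untruncated approximation through parallel sums.

The closest work is that of Gu \cite{Gu}, on which the proof in
\cite{KdL} is modeled. For truncated one-sided subspace iteration, his
Theorems~4.3 and~4.4 give bounds of the form \eqref{eq:sv} and
\eqref{eq:main}, by means of a specially chosen basis and its $3\times3$
block QR decomposition. Our passage from the Frobenius norm to the
spectral norm is his reverse Eckart--Young theorem
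\cite[Theorem~3.4]{Gu}, which we reprove in one display. Saibaba
\cite{Sai} later bounded canonical angles and angles to individual
singular vectors, and gave another proof of the singular value bound. The
bounds of \cite{KdL} are reused in \cite{CoR}.

The ingredients of our proof are thus known, and the simplification comes
from two observations. A projection of $\A$ onto part of the left sketch
is already an admissible competitor for the two-sided algorithm, so the
right sketch needs no analysis. Moreover, the error of this competitor
can be estimated one singular vector at a time without losing the
denominator, so its projector need never be computed.

\section{Subspace-Orbit Randomized Singular Value Decomposition}
\label{sec:alg}

Alg.~\ref{alg} is the method analyzed in \cite{KdL}. Its basic form is
the case $q=0$. The matrix $\Om$ is drawn from the standard Gaussian
distribution, but we use this only for average-case statements.

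\begin{algorithm}
\caption{SOR-SVD with $q$ power steps \cite{KdL}}
\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE $\A\in\mathbb R^{m\times n}$, $\Om\in\mathbb R^{n\times\ell}$,
integers $k$ and $q$.
\ENSURE A matrix $\Ah$ of rank at most $k$.
\STATE Set $\T_1=(\A\A^T)^q\A\Om$ and $\T_2=\A^T\T_1$;
\STATE Take thin QR decompositions $\T_i=\Q_i\mathbf R_i$, $i=1,2$;
\STATE Set $\M=\Q_1^T\A\Q_2$;
\STATE Return $\Ah=\Q_1[\M]_k\Q_2^T$.
\end{algorithmic}
\end{algorithm}

Define $\Om_i=\mathbf V_i^T\Om$ for $i=1,2$, and
\begin{equation}
\omega=\|\Om_2\|_2\|\Om_1^\dagger\|_2,\quad
\eta=\sqrt k\,\sigma_{r+1}\gamma_k^{2q},\quad
\tau=\gamma_1\gamma_k^{2q}.
\end{equation}
Let also $\alpha=\gamma_k\eta$ and $\beta=\gamma_k\tau$. The main theorem
\cite[Theorem~5]{KdL} asserts that if $\Om_1$ has full row rank, then for
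$\varrho=2,F$,
\begin{equation}
\|\A-\Ah\|_\varrho\le\|\A_0\|_\varrho
+\frac{\alpha\omega}{\sqrt{1+\beta^2\omega^2}}
+\frac{\eta\omega}{\sqrt{1+\tau^2\omega^2}}.
\label{eq:target}
\end{equation}
Its average-case form \cite[Theorem~7]{KdL}, derived there from estimates
that require $p\ge2$, is
\begin{equation}
\Ex\|\A-\Ah\|_\varrho\le\|\A_0\|_\varrho+(1+\gamma_k)\eta\nu,
\label{eq:targetavg}
\end{equation}
where
\begin{equation}
\nu=\big(\sqrt{n-r}+\sqrt\ell+7\big)\frac{4\mathrm e\sqrt\ell}{p+1}.
\label{eq:nu}
\end{equation}

\begin{remark}
\label{rem:tau}
For the power method, \cite{KdL} prints $\beta/\sigma_{r+1}$, which equals
$\tau/\sigma_k$, in place of $\tau$. Our $\tau$ is the value that its
proof yields, and the one it states for $q=0$. The printed version follows
from \eqref{eq:target} when $\sigma_k\ge1$, but is false in general; see
Section~\ref{sec:examples}.
\end{remark}

\begin{remark}
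\label{rem:same}
Suppose that $\T_1$ has full column rank. The columns of
$\A^T\Q_1=\T_2\mathbf R_1^{-1}$ then lie in $\ran(\Q_2)$, so
$\Q_1^T\A=\M\Q_2^T$. Hence $\Ah=\Q_1[\Q_1^T\A]_k$, which is the output of
the one-sided method of \cite{Gu}. A variant in \cite{KdL} saves one pass
by replacing $\M$ with $\Q_1^T\T_1(\Q_2^T\mathbf W)^\dagger$, where
$\mathbf W=(\A^T\A)^q\Om$. This matrix is again $\M$, because
$\Q_1^T\T_1=\M\Q_2^T\mathbf W$ and
$\mathbf R_2^T\Q_2^T\mathbf W=\T_1^T\T_1$ is nonsingular. The next section
uses neither this remark nor its rank assumption.
\end{remark}

\section{Analysis of SOR-SVD}
\label{sec:analysis}

We first show that SOR-SVD is at least as accurate as projecting $\A$ onto
any $k$ directions in the left sketch.

\begin{lemma}
\label{lem}
If $\mathbf P$ is the orthogonal projector onto a subspace of
$\ran(\T_1)$ of dimension at most $k$, then
$\|\A-\Ah\|_F\le\|\A-\mathbf P\A\|_F$.
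\end{lemma}

\textit{Proof.}
The columns of $\mathbf P\A$ lie in $\ran(\T_1)\subseteq\ran(\Q_1)$, and
those of its transpose $\A^T\mathbf P$ lie in
$\ran(\A^T\T_1)\subseteq\ran(\Q_2)$. Thus $\mathbf P\A$ has the form
$\Q_1\mathbf X\Q_2^T$ with $\mathrm{rank}(\mathbf X)\le k$. By
Theorem~\ref{thm:EY}, the quantity
\begin{equation*}
\|\A-\Q_1\mathbf X\Q_2^T\|_F^2
=\|\A\|_F^2-\|\M\|_F^2+\|\M-\mathbf X\|_F^2
\end{equation*}
is minimized over all such $\mathbf X$ by $[\M]_k$. \QEDB

\subsection{Deterministic Error Bounds}

Assume that $\Om_1$ has full row rank, so that
$\Om_1\Om_1^\dagger=\mathbf I$. For $j\le k$ put
\begin{equation*}
\mathbf g_j=\Om_2\Om_1^\dagger\mathbf e_j,\qquad
\mathbf z_j=\mathbf U_2(\Sg_2/\sigma_j)^{2q+1}\mathbf g_j.
\end{equation*}
Since $\T_1=\mathbf U_1\Sg_1^{2q+1}\Om_1+\mathbf U_2\Sg_2^{2q+1}\Om_2$, we
have
\begin{equation}
\mathbf u_j+\mathbf z_j
=\sigma_j^{-(2q+1)}\T_1\Om_1^\dagger\mathbf e_j\in\ran(\T_1).
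\label{eq:vectors}
\end{equation}
The vector $\mathbf z_j$ is orthogonal to $\mathbf u_1,\dots,\mathbf u_k$,
and
\begin{equation}
d_j\triangleq\sigma_j\|\mathbf z_j\|
\le\sigma_{r+1}\gamma_j^{2q}\|\mathbf g_j\|
\le\frac{\eta}{\sqrt k}\|\mathbf g_j\|.
\label{eq:d}
\end{equation}

\begin{theorem}
\label{thm:main}
If $\Om_1$ has full row rank, then for $\varrho=2,F$ the output of
Alg.~\ref{alg} satisfies
\begin{align}
\|\A-\Ah\|_\varrho^2-\|\A_0\|_\varrho^2
&\le\sum_{j=1}^k\frac{d_j^2}{1+d_j^2/\sigma_j^2}\label{eq:sum}\\
&\le\frac{\eta^2\omega^2}{1+\tau^2\omega^2}.\label{eq:main}
\end{align}
In particular, \eqref{eq:target} holds, even without the term containing
$\alpha$.
\end{theorem}

\textit{Proof.}
Let $\mathbf P$ be the orthogonal projector onto the span of the $k$
vectors \eqref{eq:vectors}. For $j\le k$, the distance from $\mathbf u_j$
to this span is at most its distance to the line spanned by
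$\mathbf u_j+\mathbf z_j$, so
\begin{equation*}
\|\mathbf u_j-\mathbf P\mathbf u_j\|^2
\le1-\frac1{1+\|\mathbf z_j\|^2}
=\frac{\|\mathbf z_j\|^2}{1+\|\mathbf z_j\|^2}.
\end{equation*}
For $j>k$ the distance is at most $1$. Inserting these estimates into the
inequality of Lemma~\ref{lem},
\begin{equation*}
\|\A-\Ah\|_F^2\le\|\A-\mathbf P\A\|_F^2
=\sum_{j=1}^n\sigma_j^2\|\mathbf u_j-\mathbf P\mathbf u_j\|^2,
\end{equation*}
gives \eqref{eq:sum} for $\varrho=F$.

Next let $\mathbf E=\A-\Ah$. The matrix $\Ah+[\mathbf E]_1$ has rank at
most $k+1$, so Theorem~\ref{thm:EY} gives
\begin{equation*}
\begin{aligned}
\|\mathbf E\|_F^2-\|\mathbf E\|_2^2
&=\|\A-(\Ah+[\mathbf E]_1)\|_F^2\\
&\ge\|\A_0\|_F^2-\|\A_0\|_2^2.
\end{aligned}
\end{equation*}
Thus the left side of \eqref{eq:sum} is no larger for $\varrho=2$ than for
$\varrho=F$.

Finally, each term of the sum is nondecreasing in $d_j$ and in $\sigma_j$.
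We have $\sigma_j\le\sigma_1$ and, by \eqref{eq:d},
$d_j\le\eta\omega/\sqrt k=\sigma_1\tau\omega$. This proves
\eqref{eq:main}, and \eqref{eq:target} follows from
$\sqrt{a^2+b^2}\le a+b$ for $a,b\ge0$. \QEDB

The proof of the main theorem is now complete. The same vectors also give
the corrected form of \cite[Theorem~4]{KdL}.

\begin{theorem}
\label{thm:sv}
If $\Om_1$ has full row rank, then for $j\le k$,
\begin{equation}
\sigma_j\ge\sigma_j(\Ah)\ge
\frac{\sigma_j}{\sqrt{1+\omega^2\gamma_j^{4q+2}}}.
\label{eq:sv}
\end{equation}
\end{theorem}

\textit{Proof.}
As $\M$ is a compression of $\A$, we have
$\sigma_j(\Ah)=\sigma_j(\M)\le\sigma_j$. For $\mathbf x\in\mathbb R^j$ let
$\mathbf y=\sum_{i\le j}x_i(\mathbf u_i+\mathbf z_i)$. The vector
\begin{equation*}
\sum_{i\le j}x_i\mathbf z_i=\mathbf U_2\Sg_2^{2q+1}\Om_2\Om_1^\dagger
\sum_{i\le j}x_i\sigma_i^{-(2q+1)}\mathbf e_i
\end{equation*}
has length at most $\omega\gamma_j^{2q+1}\|\mathbf x\|$. Since
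$\mathbf y\in\ran(\Q_1)$ and $\A^T\mathbf y\in\ran(\Q_2)$, it follows that
\begin{align*}
\|\Q_1^T\mathbf y\|^2&=\|\mathbf y\|^2
\le(1+\omega^2\gamma_j^{4q+2})\|\mathbf x\|^2,\\
\|\M^T\Q_1^T\mathbf y\|^2&=\|\A^T\mathbf y\|^2
\ge\sigma_j^2\|\mathbf x\|^2.
\end{align*}
The vectors $\Q_1^T\mathbf y$ form a $j$-dimensional space, so the
max--min formula for $\sigma_j(\M^T)$ gives the lower bound. \QEDB

\subsection{Average-Case Error Bounds}

Now let $\Om$ be standard Gaussian. By orthogonal invariance, $\Om_1$ and
$\Om_2$ are independent standard Gaussian matrices, and $\Om_1$ has full
row rank almost surely. Because \eqref{eq:sum} involves only lengths of
vectors, a scalar distribution suffices to bound the expected error.

\begin{theorem}
\label{thm:avg}
For $p\ge1$ and $\varrho=2,F$,
\begin{equation}
\Ex\|\A-\Ah\|_\varrho\le\|\A_0\|_\varrho+\eta\nu.
\end{equation}
In particular, \eqref{eq:targetavg} holds. For $p\ge2$, the constant $\nu$
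may be replaced by $\sqrt{(n-r)/(p-1)}$, which is less than $\nu/6$.
\end{theorem}

\textit{Proof.}
By \eqref{eq:d} and \eqref{eq:sum},
\begin{equation*}
\|\A-\Ah\|_\varrho\le\|\A_0\|_\varrho+\eta G,\quad
G=\Big(\frac1k\sum_{j\le k}\|\mathbf g_j\|^2\Big)^{1/2}.
\end{equation*}
The vector $\mathbf w_j=\Om_1^\dagger\mathbf e_j$ lies in the row space of
$\Om_1$, has inner product $1$ with row $j$, and is orthogonal to the
other $r-1$ rows. Hence $1/\|\mathbf w_j\|$ is the distance from row $j$
to the span of the others, an observation familiar from
\cite[Lemma~A.4]{TV}. Its square is therefore chi-square with
$\ell-(r-1)=p+1$ degrees of freedom. Also,
$\Ex\big(\|\mathbf g_j\|^2\,\big|\,\Om_1\big)=(n-r)\|\mathbf w_j\|^2$.

For $p\ge2$ we have $\Ex\|\mathbf w_j\|^2=1/(p-1)$, so
\begin{equation*}
\Ex G\le(\Ex G^2)^{1/2}=\sqrt{\frac{n-r}{p-1}}
\le\frac{\sqrt3}{4\mathrm e}\,\nu<\frac\nu6,
\end{equation*}
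where we used $p+1\le3(p-1)$ and $p+1\le\ell$. For $p=1$ we have
$\Ex\|\mathbf w_j\|=\int_0^\infty\mathrm e^{-t^2/2}dt=\sqrt{\pi/2}$, and
since $k\le\ell$,
\begin{equation*}
\Ex G\le\frac1{\sqrt k}\sum_{j\le k}\Ex\|\mathbf g_j\|
\le\sqrt{\pi k(n-r)/2}\le\nu.
\end{equation*}
This proves both claims. \QEDB

It remains to correct \cite[Theorem~6]{KdL}. This is the only result for
which we quote tail bounds for Gaussian matrices.

\begin{proposition}
\label{prop}
For $p\ge2$ and $j\le k$,
\begin{equation}
\Ex\,\sigma_j(\Ah)\ge\frac{\sigma_j}{\sqrt{1+\nu^2\gamma_j^{4q+2}}}.
\label{eq:svavg}
\end{equation}
\end{proposition}

\textit{Proof.} See Appendix~\ref{app}.

\section{Numerical Examples}
\label{sec:examples}

The following examples, all computed by hand, show that our departures
from the statements of \cite{KdL} are necessary. In each of them $\A$ is
square, diagonal and nonsingular, and $\Om$ has rank $\ell=n-1$. Let
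$\mathbf h$ and $\mathbf y$ be unit normals to the hyperplanes
$\ran(\Om)$ and $\ran(\T_1)$. Then $\mathbf y$ is parallel to
$\A^{-(2q+1)}\mathbf h$, and $\mathbf y^T\Ah=\mathbf 0$ gives
\begin{equation}
\|\A-\Ah\|_\varrho\ge\|\A^T\mathbf y\|.
\label{eq:lower}
\end{equation}
For Gaussian $\Om$, the vector $\mathbf h$ is uniform on the sphere, up to
sign.

\subsection{The Exponent in the Singular Value Bounds}

Theorems~4 and~6 of \cite{KdL} assert \eqref{eq:sv} and \eqref{eq:svavg}
with $4q+4$ in place of $4q+2$. The argument there estimates the singular
values of $\A\Q_2$, which can exceed those of $\Q_1^T\A\Q_2$.

Take $k=1$, $p=2$, $\ell=3$, any $q\ge0$, and
$\A=c\,\mathrm{diag}(1,\epsilon,\epsilon,\epsilon)$ with $c>0$ and
$0<\epsilon<1$. Here
$\A\A^T=c^2(\epsilon^2\mathbf I+(1-\epsilon^2)\mathbf e_1\mathbf e_1^T)$
and $\|\Q_1^T\mathbf e_1\|^2=1-y_1^2$, so Remark~\ref{rem:same} gives
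\begin{equation}
\sigma_1(\Ah)^2=\|\Q_1^T\A\|_2^2=c^2\big(1-(1-\epsilon^2)y_1^2\big).
\label{eq:exact}
\end{equation}
First choose
\begin{equation}
\epsilon=0.1,\qquad
\Om=[\,\mathbf e_1+\epsilon^{-(2q+1)}\mathbf e_2,\ \mathbf e_3,\
\mathbf e_4\,].
\label{eq:example}
\end{equation}
Then $\omega=\epsilon^{-(2q+1)}$ and $y_1^2=1/2$, so
$\sigma_1(\Ah)^2=0.505\,c^2$. The exponent $4q+4$ would require at least
$c^2/1.01$, whereas Theorem~\ref{thm:sv} guarantees $0.5\,c^2$. By
continuity, the failure persists on an open set of matrices $\Om$.

Now let $\Om$ be Gaussian and $\epsilon\in(0,1)$ arbitrary. We have
$y_1^2\ge\epsilon^{4q+2}h_1^2$ and $\Ex h_1^2=1/4$. By \eqref{eq:exact}
and $\sqrt{1-t}\le1-t/2$,
\begin{equation*}
\Ex\,\sigma_1(\Ah)\le c\big(1-(1-\epsilon^2)\epsilon^{4q+2}/8\big).
\end{equation*}
With an exponent $a>4q+2$, the right side of \eqref{eq:svavg} would be at
least $c(1-\nu^2\epsilon^a/2)$, which is larger for small $\epsilon$. Thus
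$4q+2$ is optimal in \eqref{eq:svavg}. It is also optimal in
\eqref{eq:sv}, since the argument of Appendix~\ref{app} applies to any
exponent.

\subsection{The Misprinted Constant}

Use \eqref{eq:example} with $c=0.1$. By \eqref{eq:lower}, the error is at
least $c/\sqrt2$ in both norms. With $\tau/\sigma_k$ in place of $\tau$,
the right side of \eqref{eq:target} would be at most
\begin{equation*}
\|\A_0\|_F+\alpha\omega+\sigma_k\eta/\tau
=c(\sqrt3\,\epsilon+\epsilon+c)<0.38\,c.
\end{equation*}
The correction in Remark~\ref{rem:tau} is therefore needed.

\subsection{The Need for Oversampling}

Theorem~\ref{thm:avg} omits only the case $p=0$, and there
\eqref{eq:targetavg} fails. Take $k=\ell=2$, $q=0$ and
$\A=\mathrm{diag}(1,1,\epsilon)$. By \eqref{eq:lower}, the error is at
least $1/\|\A^{-1}\mathbf h\|\ge\epsilon/(\epsilon+|h_3|)$. Since $|h_3|$
is uniform on $[0,1]$, the expected error is at least
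$\epsilon\ln(1+1/\epsilon)$. The right side of \eqref{eq:targetavg} is
only $O(\epsilon)$ as $\epsilon\to0$.

\section{Conclusion}
\label{sec:conclusion}

We have derived the main error bound for SOR-SVD, in a stronger form, from
the Eckart--Young theorem and the formula for the distance from a point to
a line. The right sketch contributes no error term, because it contains
the rows of the competitor built from the left sketch. The same $k$
vectors give the average-case error bound with a smaller constant, and the
singular value bounds with the correct exponent.

\appendices
\section{Proof of Proposition \ref{prop}}
\label{app}

The function $t\mapsto(1+t)^{-1/2}$ is convex and decreasing. By
Theorem~\ref{thm:sv} and Jensen's inequality, it suffices to show that
$\Ex\,\omega^2\le\nu^2$. Put $a=\sqrt{n-r}+\sqrt\ell$ and
$b=\mathrm e\sqrt\ell/(p+1)$. By
\cite[Propositions~10.1, 10.3 and~A.3]{HMT}, for $t>0$,
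\begin{align*}
\mathbb P\{\|\Om_2\|_2\ge a+t\}&\le\mathrm e^{-t^2/2},\\
\mathbb P\{\|\Om_1^\dagger\|_2\ge bt\}&\le t^{-(p+1)}\qquad(r\ge2).
\end{align*}
The first bound shows that $\max\{\|\Om_2\|_2-a,0\}$ has second moment at
most $2$, so $\Ex\|\Om_2\|_2^2\le(a+\sqrt2)^2$. The second gives
\begin{equation*}
\Ex\|\Om_1^\dagger\|_2^2\le b^2\Big(1+\int_1^\infty2t^{-p}\,dt\Big)
\le3b^2.
\end{equation*}
For $r=1$ we have directly $\Ex\|\Om_1^\dagger\|_2^2=1/(p-1)\le3b^2$. By
independence and \eqref{eq:nu},
\begin{equation*}
\Ex\,\omega^2\le3b^2(a+\sqrt2)^2\le16b^2(a+7)^2=\nu^2,
\end{equation*}
as required. \QEDB

\end{document}
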